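# A Hybrid Conjugate Gradient Method with Short Steps and Its Accelerated Convergence on Quadratics and near Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

We consider the hybrid Dai–Yuan conjugate gradient method when every step is a fixed fraction $\omega\in(0,1]$ of the exact step. On strictly convex quadratics with condition number at most $\kappa$, we prove that $O((\sqrt\kappa+1/\omega)\log(\kappa/\varepsilon))$ iterations reduce the gradient norm by a factor $\varepsilon$. The optimal Chebyshev factor $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is retained whenever $1-\omega\le\rho^2$. For functions with Hölder continuous Hessian, secant steps scaled by $\omega$ attain every factor above $\max\{\rho,\sqrt{1-\omega}\}$ when started in a suitable dimension-free neighborhood of a nondegenerate minimizer. In contrast, varying step errors within any fixed tolerance can force an iteration count proportional to $\kappa$.

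## 1. Introduction

Let $g$ be the gradient of a function $f:R^n\to R$. We wish to solve

$$g(x)=0\tag{1}$$

using values of $g$ alone. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The hybrid method of Dai and Yuan [1] is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

where $\beta_k$ combines the Dai–Yuan formula [2] and the Hestenes–Stiefel formula [3]:

$$\beta_k=\max\{0,\min\{\beta_k^{\rm DY},\beta_k^{\rm HS}\}\},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{3}$$

We measure a step by its *fraction*

$$\omega_k=\frac{d_k^Ty_k}{-g_k^Td_k}.\tag{4}$$

On a strictly convex quadratic, this is the ratio of $\alpha_k$ to the exact steplength. If the Hessian has its eigenvalues in $[\mu,L]$ and $\omega_k\equiv1$, the classical estimate is

$$\|g_k\|^2\le4\kappa\rho^{2k}\|g_0\|^2,\qquad \kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\tag{5}$$

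and no Krylov subspace method has a smaller worst-case factor [4, Section 3.1].

Huang, Liu, Du, and Dong [5] equipped (2)–(3) with two line searches that need no function values. Apart from safeguards, both begin with the secant step

$$\bar\alpha_k=\frac{-\tau_k\,g_k^Td_k}{d_k^T\big(g(x_k+\tau_kd_k)-g_k\big)},\tag{6}$$

where $\tau_0=1$ and $\tau_k=\alpha_{k-1}$. Their MDYHS+1 method imposes the approximate Wolfe conditions of Hager and Zhang [6], which read

$$1-\sigma_2\le\omega_k\le2-2\sigma_1,\qquad 0<\sigma_1<\tfrac12,\quad\sigma_1<\sigma_2<1.\tag{7}$$

Their MDYHS+ method uses the rule of Dong [7], with parameters $t,\sigma\in(0,1)$. When the denominator in (6) is positive, this rule takes the first of $\bar\alpha_k,t\bar\alpha_k,t^2\bar\alpha_k,\dots$ for which

$$\omega_k\le1-\sigma.\tag{8}$$

Both methods were efficient in the tests of [5]. The theory there gives $\liminf\|g_k\|=0$ for MDYHS+ under a monotonicity hypothesis, and it does not cover MDYHS+1.

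Those tests contain an unexplained phenomenon. They use $t=1/2$ and $\sigma=10^{-4}$, so on a strictly convex quadratic MDYHS+ always rejects the exact step and takes half of it. The orthogonality relations behind (5) fail from the first iteration. Nevertheless, the reported iteration counts on several large quadratics are within about a factor of two of those for exact steps.

Earlier theory does not predict this. Crowder and Wolfe [8] and Powell [9] showed that a wrong initial direction generally destroys finite termination. The fast local rates of Cohen [10] and Lenard [11] use periodic restarts and exact or increasingly accurate line searches. Dixon [12] recovers quadratic termination by adding correction vectors. Relaxed closed-form steplengths are known to give convergence [13, 14], but those results do not give the rate (5). On general strongly convex functions, classical methods can be as slow as steepest descent even with exact steps [15], and Karimi and Vavasis [16] obtain acceleration by switching to Nesterov's method. To our knowledge, the factor $\rho$ has not been established for a classical conjugate gradient method whose relative step error does not tend to zero.

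We prove the following results, in exact arithmetic and with no restart other than the truncation in (3).

(i) On a strictly convex quadratic, take any positive steps for which $\|g_0\|^2,\ g_1^Tg_0,\ g_2^Tg_1,\dots$ is nonnegative and nonincreasing. Then (Theorem 9)

$$\|g_k\|^2\le4\kappa\Big[\rho^{2k}\|g_0\|^2+(1-\rho^2)\sum_{j=1}^k\rho^{2(k-j)}g_j^Tg_{j-1}\Big].\tag{9}$$

(ii) Every fixed fraction $\omega\in(0,1]$ meets this condition, and it enters the iteration bound through the sum $\sqrt\kappa+1/\omega$ (Corollary 10). For half steps and $\kappa\ge100$ we obtain $\|g_k\|\le3\sqrt\kappa\rho^k\|g_0\|$, against $2\sqrt\kappa\rho^k\|g_0\|$ for exact steps. For $4\kappa/(\kappa+1)^2<\omega\le1$, the worst-case factor over all dimensions is exactly $\max\{\rho,\sqrt{1-\omega}\}$ (Theorem 13).

(iii) Every factor above $\max\{\rho,\sqrt{1-\omega}\}$ is attained by the steps $\omega\bar\alpha_k$ near a nondegenerate minimizer with Hölder continuous Hessian (Theorem 11). The neighborhood does not depend on $n$. This gives accelerated local convergence of both methods of [5] (Corollary 12).

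(iv) On a three-dimensional quadratic, steps with varying fractions in $(1-\sigma,1]$ can require order $\sigma\kappa\log(1/\varepsilon)$ iterations (Theorem 14). For large $\kappa$, steps within one percent of exact can therefore be much worse than steps that are all one percent of exact.

Two ideas come from the rounding error analysis of the Lanczos process. Greenbaum [17] studies a perturbed iteration through its tridiagonal matrix, and our identity (15) is a resolvent form of Paige's identity for the loss of orthogonality [18]; see [19] for a recent account. That theory treats small errors, with bounds that grow with the number of steps. Here the deviations are large but have a favorable sign, which confines the spectrum of the tridiagonal matrix for all iterations.

Section 2 proves this spectral inclusion. Section 3 states the algorithm and proves its convergence rates. Section 4 gives the sharpness examples and compares the theory with the published tests, and Section 5 concludes.

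## 2. Preliminaries

In this section, we fix the class of problems and prove the properties of tridiagonal matrices that are needed later.

*Assumption 1.* We have $g(x^*)=0$, and $f$ is twice continuously differentiable on the ball $\|x-x^*\|\le\bar r$. The eigenvalues of $A=\nabla^2f(x^*)$ lie in $[\mu,L]$, where $0<\mu<L$. On this ball,

$$\|\nabla^2f(x)-A\|\le H\|x-x^*\|^\nu$$

for some $H\ge0$ and $\nu\in(0,1]$.

The *quadratic case* means $f(x)=\frac12(x-x^*)^TA(x-x^*)$ on all of $R^n$. Throughout, $\kappa$ and $\rho$ are given by (5).

Let $S$ be a symmetric tridiagonal matrix, finite or bounded on $\ell^2$, with spectrum in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. Denote the coordinate vectors by $e_0,e_1,\dots$, and put

$$\tilde\rho=\rho(\lambda_-,\lambda_+):=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}.$$

The scaled Chebyshev polynomial $p$ of degree $m$ satisfies $p(0)=1$ and $|p|\le2\tilde\rho^m$ on $[\lambda_-,\lambda_+]$. Since $S^{-1}(I-p(S))$ is a polynomial in $S$ of degree less than $m$, we have two standard bounds [4, 20]:

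$$|(S^{-1})_{ij}|\le2\lambda_-^{-1}\tilde\rho^{|i-j|},\tag{10}$$

$$v_0-v'_0=\|v-v'\|_S^2\le4\tilde\rho^{2m}\|v\|_S^2=4\tilde\rho^{2m}v_0.\tag{11}$$

Here $v=S^{-1}e_0$, and $v'$ is its $S$-orthogonal projection onto the span of $e_0,\dots,e_{m-1}$. The vector $v'$ depends only on the leading $m\times m$ block of $S$.

*Definition 2.* Let $M$ be self-adjoint for an inner product $\langle\cdot,\cdot\rangle$ with norm $|\cdot|$. A *chain* of length $N\le\infty$ for $M$ is a recurrence

$$Mu_k=a_ku_k-b_{k+1}u_{k+1}-b_ku_{k-1}+w_k,\qquad0\le k<N,\tag{12}$$

with $u_k\ne0$ for $k<N$, real $a_k$, $b_0=0$, and $b_k>0$ for $k\ge1$. We write

$$s_k=|u_k|^2,\qquad\chi_k=b_k\langle u_{k-1},u_k\rangle,\qquad s_{-1}=\chi_0=0.$$

Its *Jacobi matrix* $T$ is the symmetric tridiagonal $N\times N$ matrix with diagonal entries $a_k$ and off-diagonal entries $-b_k$. The leading $k\times k$ block is denoted by $T_k$.

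**Lemma 3.** *Consider a chain for an operator $M$ with spectrum in a real interval $[\lambda_-,\lambda_+]$.*

*(i) If $w_k=0$, $\chi_{k+1}=0$, and $s_{k-1}\le s_k$ for $0\le k<N$, then the spectrum of $T$ lies in $[\lambda_-,\lambda_+]$.*

*(ii) Given $K\ge1$ and $q,\varepsilon\in(0,1)$, there is $\eta>0$, depending only on these three numbers, with the following property. If, for $0\le k<N$,*

$$\begin{gathered}|\lambda_\pm|,\ |a_k|,\ b_k\le K,\qquad b_{k+1}|u_{k+1}|\le K|u_k|,\\ |w_k|\le\eta q^k|u_k|,\qquad|\chi_{k+1}-\chi_k|\le\eta q^ks_k,\qquad s_{k-1}\le(1+\eta q^k)s_k,\end{gathered}\tag{13}$$

*then the spectrum of $T$ lies in $[\lambda_--\varepsilon,\lambda_++\varepsilon]$.*

*Proof.* Replace $M,a_k,u_k,w_k$ by $-M,-a_k,(-1)^ku_k,(-1)^{k+1}w_k$. The new chain satisfies the same hypotheses for the reflected interval, and its Jacobi matrix is similar to $-T$. It therefore suffices to prove the lower bounds, and to do so for each finite block $T_k$.

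Fix $z<\lambda_-$, so that $R=(M-z)^{-1}$ is positive definite. Define $P_{-1}=0$, $P_0=1$, and

$$b_{j+1}P_{j+1}=(a_j-z)P_j-b_jP_{j-1}.$$

Suppose that $k<N$ and $T_k-z$ is positive definite, which is vacuous for $k=0$. Then $P_j=\det(T_j-z)/(b_1\cdots b_j)>0$ for $j\le k$. The Schur complement of $T_k-z$ in $T_{k+1}-z$ is

$$\varphi_k(z)=\frac{b_{k+1}P_{k+1}}{P_k}=a_k-z-b_k^2\big[(T_k-z)^{-1}\big]_{k-1,k-1},\tag{14}$$

where the last term is absent for $k=0$. Thus $\varphi_k(z)\ge0$ implies $T_{k+1}\succeq zI$.

Put $W_{-1}=0$ and $W_j=b_{j+1}(P_{j+1}u_j-P_ju_{j+1})$. The two recurrences give

$$W_j-W_{j-1}=P_j\big((M-z)u_j-w_j\big),$$

and hence

$$\langle W_j,RW_j\rangle-\langle W_{j-1},RW_{j-1}\rangle=P_j\langle u_j-Rw_j,\ W_j+W_{j-1}\rangle.$$

Also,

$$\langle u_j,W_j+W_{j-1}\rangle=s_j(b_{j+1}P_{j+1}-b_jP_{j-1})-P_j(\chi_{j+1}-\chi_j).$$

Summing over $j\le k$, we obtain

$$\begin{aligned}\varphi_k(z)P_k^2s_k={}&\langle W_k,RW_k\rangle+\sum_{j=1}^kb_jP_{j-1}P_j(s_j-s_{j-1})\\&+\sum_{j=0}^kP_j^2(\chi_{j+1}-\chi_j)+\sum_{j=0}^kP_j\langle Rw_j,W_j+W_{j-1}\rangle.\end{aligned}\tag{15}$$

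(i) Suppose that $T_k\succeq\lambda_-I$. For every $z<\lambda_-$, the first two terms on the right of (15) are nonnegative and the others vanish. So $T_{k+1}\succeq zI$. Letting $z\uparrow\lambda_-$ completes the induction.

(ii) Here $C$ denotes positive constants depending only on $K,q,\varepsilon$. Take $\eta$ small enough that $s_j\le2s_k$ whenever $j\le k<N$. Set

$$\Delta_k=\frac{\varepsilon}{12(k+1)^{3/2}},\qquad\zeta_0=\lambda_--\frac\varepsilon2,\qquad\zeta_{k+1}=\zeta_k-2\Delta_k.$$

Then $\zeta_k>\lambda_--\varepsilon$ for all $k$. We prove $T_k\succeq\zeta_kI$ by induction.

Assume this for $k$, and take $z=\zeta_k-\Delta_k$. We have $\|R\|\le2/\varepsilon$. The recurrence for $P_{j+1}$ and (13) give $|W_j|\le C(P_j+P_{j-1})|u_j|$ for $j\le k$. Consequently, (15) yields

$$\varphi_k(z)\ge-C\eta\sum_{j=0}^kq^j(P_j/P_k)^2.\tag{16}$$

For $k\ge1$, the spectrum of $T_k-z$ lies in $[\Delta_k,C]$, and

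$$(T_k-z)(P_0,\dots,P_{k-1})^T=b_kP_ke_{k-1}.$$

It follows from (10) that

$$P_j/P_k\le C\Delta_k^{-1}\exp\big(-(k-j)\sqrt{\Delta_k}/C\big),\qquad0\le j\le k.$$

This is also true for $k=0$. Splitting the sum in (16) at $j=k/2$, we find

$$\varphi_k(z)\ge-C\eta\,\Delta_k^{-2}\Big(q^{k/2}+\exp\big(-k\sqrt{\Delta_k}/C\big)\Big).$$

Since $k\sqrt{\Delta_k}$ grows like $k^{1/4}$, the expression in parentheses is at most $C\Delta_k^3$. A single small $\eta$ therefore ensures $\varphi_k(z)\ge-\Delta_k$ for every $k$. By (14),

$$\varphi_k(z-\Delta_k)\ge\varphi_k(z)+\Delta_k\ge0.$$

Hence $T_{k+1}\succeq\zeta_{k+1}I$. □

## 3. Algorithm and Its Convergence

In this section, we state the method and associate chains with its search directions. We then treat quadratic and nonquadratic functions in turn.

*Algorithm 4.*

*Step 0.* Choose $x_0$. Set $d_0=-g_0$, $\beta_0=0$, and $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise choose $\alpha_k>0$.

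*Step 2.* Compute $x_{k+1}$, $\beta_{k+1}$, and $d_{k+1}$ from (2) and (3). Increase $k$ by one and return to Step 1.

The *fixed fraction rule* is $\alpha_k=\omega\bar\alpha_k$, where $\omega\in(0,1]$ is fixed and $\bar\alpha_k$ is given by (6) with some $\tau_k>0$.

*Remark 5.* This rule costs two gradients per iteration and uses neither $\mu$ nor $L$. In the quadratic case it gives $\omega_k\equiv\omega$ for any choice of $\tau_k$. If the algorithm stops, statements about the iterations are understood to apply up to that point.

We use the notation

$$\gamma_k=\|g_k\|^2,\qquad\delta_k=-g_k^Td_k,\qquad c_0=\gamma_0,\qquad c_k=g_k^Tg_{k-1}\quad(k\ge1),$$

$$h_k=\min\{\max\{c_k,0\},\gamma_k\},\qquad m_k=\min\{c_k,0\}.$$

For $k\ge1$, the parameter and direction before truncation are

$$\hat\beta_k=\min\{\beta_k^{\rm DY},\beta_k^{\rm HS}\},\qquad\hat d_k=-g_k+\hat\beta_kd_{k-1}.$$

Let $A_k$ be the average of $\nabla^2f$ over $[x_k,x_{k+1}]$, so that $y_k=\alpha_kA_kd_k$. In Lemmas 6–8 we assume that the matrices $A_k$ involved exist and are positive definite. Terms containing the factor $\beta_0$ are zero, and $\omega_{-1}$ may be chosen freely.

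**Lemma 6.** *At every iteration, $\delta_k>0$, $\omega_k>0$, and*

$$\beta_k\omega_{k-1}\delta_{k-1}=\gamma_k-h_k,\qquad\delta_k=\beta_k\delta_{k-1}+h_k,\qquad\gamma_k=\omega_{k-1}\delta_k+(1-\omega_{k-1})h_k.\tag{17}$$

*Furthermore, $\hat d_{k+1}^Ty_k=m_{k+1}$, and*

$$c_{k+1}=\gamma_k-\omega_k\delta_k+\frac{\alpha_k\beta_k}{\alpha_{k-1}}m_k+\alpha_k\beta_kd_{k-1}^T(A_k-A_{k-1})d_k.\tag{18}$$

*Proof.* For $k=0$, (17) holds because $h_0=\gamma_0=\delta_0$. Suppose that $\delta_{k-1},\omega_{k-1}>0$. The first identity in (17) restates (3). Since $g_k^Td_{k-1}=-(1-\omega_{k-1})\delta_{k-1}$, we have

$$\delta_k=\gamma_k+\beta_k(1-\omega_{k-1})\delta_{k-1},$$

which gives the other two. The nonnegative numbers $h_k$ and $\beta_k$ cannot both vanish when $g_k\ne0$. So $\delta_k>0$ and $\omega_k=\alpha_kd_k^TA_kd_k/\delta_k>0$.

Next,

$$\hat d_{k+1}^Ty_k=-(\gamma_{k+1}-c_{k+1})+\gamma_{k+1}-\max\{c_{k+1},0\}=m_{k+1}.$$

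Finally, substituting $g_k=-d_k+\beta_kd_{k-1}$ gives

$$c_{k+1}=\gamma_k+g_k^Ty_k=\gamma_k-\omega_k\delta_k+\alpha_k\beta_kd_{k-1}^TA_kd_k.$$

If $\beta_k>0$, then $d_k=\hat d_k$, so $d_{k-1}^TA_{k-1}d_k=m_k/\alpha_{k-1}$. This proves (18). □

The indices with $\beta_k=0$ divide the iterations into *runs*. A run begins at an index $k_0$ with $\beta_{k_0}=0$ and continues as long as $\beta_k>0$. For $k$ in the run, put

$$\pi_k=\beta_{k_0+1}\cdots\beta_k,\qquad u_k=\sqrt{\frac{\alpha_k}{\pi_k}}\,d_k,\qquad a_k=\frac{1+\hat\beta_{k+1}}{\alpha_k},\qquad b_k=\sqrt{\frac{\beta_k}{\alpha_{k-1}\alpha_k}},\tag{19}$$

where an empty product is one. If the run has a last index $k$, complete its data by $b_{k+1}=1$ and $u_{k+1}=\hat d_{k+1}/\sqrt{\alpha_k\pi_k}$. From now on, $\langle u,v\rangle=u^TAv$.

**Lemma 7.** *After shifting indices by $k_0$, the data (19) form a chain for $A$ with $w_k=(A-A_k)u_k$. For $k$ in the run,*

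$$u_k^TA_ku_k=\frac{\omega_k\delta_k}{\pi_k},\qquad b_{k+1}u_k^TA_ku_{k+1}=\frac{m_{k+1}}{\alpha_k\pi_k}.\tag{20}$$

*Proof.* Expressing $g_{k+1}$ and $g_k$ through the directions gives

$$\alpha_kA_kd_k=(1+\hat\beta_{k+1})d_k-\hat d_{k+1}-\beta_kd_{k-1}.$$

By (19),

$$b_{k+1}u_{k+1}=\frac{\hat d_{k+1}}{\sqrt{\alpha_k\pi_k}},\qquad b_ku_{k-1}=\frac{\beta_kd_{k-1}}{\sqrt{\alpha_k\pi_k}}.$$

Dividing the first relation by $\sqrt{\alpha_k\pi_k}$ gives (12). The identities (20) follow from (4) and Lemma 6. □

**Lemma 8.** *Suppose that $\sum_k\alpha_k\delta_k<\infty$ and that the Jacobi matrix of every run has its spectrum in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. Then, with $\tilde\rho=\rho(\lambda_-,\lambda_+)$,*

$$\alpha_k\,\beta_{j+1}\cdots\beta_k\le\frac4{\lambda_-}\tilde\rho^{2(k-j)},\qquad0\le j\le k.\tag{21}$$

*Proof.* The product is zero unless $j$ and $k$ belong to the same run. In that case, let $S$ be the principal submatrix of the Jacobi matrix on the indices $i\ge j$ of the run. Its spectrum also lies in $[\lambda_-,\lambda_+]$.

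Obtain $\bar S$ from $S$ by replacing each diagonal entry by $(1+\beta_{i+1})/\alpha_i$. This changes at most the last entry of a finite run, and it can only increase that entry. Thus $\bar S\succeq S$.

Define $\bar v_i=\sqrt{\alpha_j\alpha_i\pi_i/\pi_j}$. By (17), $\pi_i\delta_{k_0}\le\delta_i$, so $\bar v\in\ell^2$. Whenever both indices belong to the block, we have

$$b_{i+1}\bar v_{i+1}=\beta_{i+1}\bar v_i/\alpha_i,\qquad b_i\bar v_{i-1}=\bar v_i/\alpha_i.$$

Since $\bar v_j=\alpha_j$, and $\beta_{i+1}=0$ at a last index $i$, it follows that $\bar S\bar v=e_j$.

Let $v=S^{-1}e_j$. The matrices $S$ and $\bar S$ agree on the indices $j,\dots,k-1$. Hence the $S$-orthogonal projection of $v$ and the $\bar S$-orthogonal projection of $\bar v$ onto these coordinates are the same vector $v'$. We have $v'_j\ge0$, and $\bar S\succeq S$ gives $\bar v_j\le v_j$. By (11),

$$1-v'_j/\bar v_j\le1-v'_j/v_j\le4\tilde\rho^{2(k-j)}.$$

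Since $v'_k=0$,

$$\lambda_-\bar v_k^2\le\|\bar v-v'\|_{\bar S}^2=\bar v_j-v'_j\le4\tilde\rho^{2(k-j)}\alpha_j.$$

Dividing by $\lambda_-\alpha_j$ proves (21). □

**Theorem 9.** *Consider Algorithm 4 in the quadratic case, from any starting point. If the steps satisfy*

$$0\le c_{k+1}\le c_k\quad\text{at every iteration},\tag{22}$$

*then (9) holds for every $k$.*

*Proof.* By (22), all $m_k$ vanish. So (18) reads

$$c_{k+1}=\gamma_k-\omega_k\delta_k<\gamma_k,\tag{23}$$

and therefore $c_{k+1}\le\min\{c_k,\gamma_k\}=h_k$. Combining (23) with (17) gives

$$\omega_k\delta_k=\beta_k\omega_{k-1}\delta_{k-1}+(h_k-c_{k+1}),\qquad0\le h_k-c_{k+1}\le c_k-c_{k+1}.\tag{24}$$

On each run, $s_k=\omega_k\delta_k/\pi_k$ is thus nondecreasing. Lemma 7 also gives $w_k=0$ and $\chi_{k+1}=0$. By Lemma 3(i), every Jacobi matrix has its spectrum in $[\mu,L]$.

Take $\omega_{-1}=1$. If $\omega_{k-1}\le1$, then (17) gives $\gamma_k\le\delta_k$, and (23) gives $\omega_k\le1$. Hence

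$$f(x_k)-f(x_{k+1})=(1-\omega_k/2)\alpha_k\delta_k\ge\alpha_k\delta_k/2,$$

so $\sum\alpha_k\delta_k<\infty$. Iterating (24) and applying Lemma 8, we get

$$\alpha_k\omega_k\delta_k\le\frac4\mu\sum_{j=0}^k(c_j-c_{j+1})\rho^{2(k-j)}.$$

Moreover, $\|y_k\|^2=\alpha_k^2d_k^TA^2d_k\le L\alpha_k\omega_k\delta_k$ and $\gamma_k+\gamma_{k+1}=\|y_k\|^2+2c_{k+1}$. Therefore

$$\gamma_k\le4\kappa\Big[\sum_{j=0}^k(c_j-c_{j+1})\rho^{2(k-j)}+c_{k+1}\Big].$$

Summation by parts turns this into (9). □

**Corollary 10.** *In the quadratic case, let $\omega\in(0,1]$. The fixed fraction rule satisfies*

$$0\le c_{k+1}\le(1-\omega)c_k.\tag{25}$$

*For this rule, and for any other positive steps satisfying (25) at every iteration,*

$$\|g_k\|^2\le4\kappa\Big[\rho^{2k}+(1-\rho^2)\sum_{j=1}^k(1-\omega)^j\rho^{2(k-j)}\Big]\|g_0\|^2.\tag{26}$$

*For $0<\varepsilon<1$, we have $\|g_k\|\le\varepsilon\|g_0\|$ whenever*

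$$k\ge\Big(\frac{\sqrt\kappa}4+\frac1\omega\Big)\ln\frac{8\kappa}{\varepsilon^2}.\tag{27}$$

*If $1-\omega<\rho^2$, then*

$$\|g_k\|^2\le\frac{\omega\rho^2}{\rho^2-(1-\omega)}\,4\kappa\rho^{2k}\|g_0\|^2.\tag{28}$$

*Proof.* For the fixed fraction rule, take $\omega_{-1}=\omega$. If $c_k\ge0$, then (17) and (18) give

$$c_{k+1}=(1-\omega)h_k.\tag{29}$$

So (25) follows by induction. It implies (22) and $c_j\le(1-\omega)^j\gamma_0$, and Theorem 9 gives (26). Summing a geometric series gives (28).

For $0\le i\le k$, split the sum in (26) after $j=i$. This shows that the bracket is at most $\rho^{2(k-i)}+(1-\omega)^{i+1}$. Put $\Lambda=\ln(8\kappa/\varepsilon^2)$ and $i=\lfloor\Lambda/\omega\rfloor$. Since $\rho^2\le e^{-4/\sqrt\kappa}$, condition (27) makes both terms at most $e^{-\Lambda}$. □

When all $c_k\ge0$, formula (3) reduces to $\max\{0,\beta_k^{\rm HS}\}$. Theorem 9 and Corollary 10 therefore also hold for the truncated Hestenes–Stiefel method. By (27), even the fraction $\omega=1/\sqrt\kappa$ retains the accelerated order of complexity.

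Next, we turn to nonquadratic functions, for which all three branches of (3) may occur.

**Theorem 11.** *Let Assumption 1 hold. Fix $\omega\in(0,1]$, $\bar\tau>0$, and $\theta$ with*

$$\max\{\rho,\sqrt{1-\omega}\}<\theta<1.$$

*There is $r>0$, depending only on $\mu,L,H,\nu,\bar r,\bar\tau,\omega,\theta$, with the following property. If $\|x_0-x^*\|\le r$, then Algorithm 4 with the fixed fraction rule and any $\tau_k\in(0,\bar\tau]$ is well defined, and for all $k$,*

$$\|g_k\|\le8\sqrt{\frac{\kappa}{\omega(\theta^2-\rho^2)}}\ \theta^k\|g_0\|.\tag{30}$$

*Proof.* Here $C$ denotes positive constants depending only on the listed parameters. Two quantities are called comparable if their ratio lies in $[1/C,C]$. Put $\omega_{-1}=\omega$.

*Step 1: a preliminary linear rate.* Shrink the ball in Assumption 1 so that $H\bar r^\nu\le\mu/10$. On this ball,

$$0.9A\preceq\nabla^2f(x)\preceq1.1A,$$

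and $\|x-x^*\|^2$, $\|g(x)\|^2$, and $f(x)-f(x^*)$ are comparable.

Suppose that the first $k$ steps and their secant points lie in the ball, and that $f(x_k)\le f(x_0)$. Then $\|x_k-x^*\|\le Cr$ and $9\omega/11\le\omega_{k-1}\le11\omega/9$. By (17), $\gamma_k$ lies between $\delta_k$ and $\omega_{k-1}\delta_k$. Hence

$$\tfrac9{11}\omega\,\delta_k\le\gamma_k\le\tfrac{11}9\delta_k.\tag{31}$$

For $k\ge1$, the number $\beta_k^{\rm HS}$ minimizes the $A_{k-1}$-norm of $-g_k+\beta d_{k-1}$ over $\beta$. Both $\beta_k$ and $\hat\beta_k$ lie between $0$ and $\beta_k^{\rm HS}$. By convexity,

$$|d_k|^2,\ |\hat d_k|^2\le\tfrac{11}9|g_k|^2\le\tfrac{11}9L\gamma_k.\tag{32}$$

The bound on $d_0$ is immediate. Since $\|d_k\|\ge\delta_k/\|g_k\|$, the norms $\|d_k\|$ and $\|g_k\|$ are comparable.

For small $r$, the segment $[x_k,x_k+\tau_kd_k]$ thus lies in the ball. Let $B_k$ be the average Hessian on it. Then $\bar\alpha_k=\delta_k/(d_k^TB_kd_k)$, and the preceding bounds give

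$$\frac1{2L}\le\bar\alpha_k\le\frac2\mu.\tag{33}$$

For small $r$, the segment $[x_k,x_k+\bar\alpha_kd_k]$ also lies in the ball. Taylor's formula yields

$$f(x_{k+1})\le f(x_k)-\alpha_k\delta_k+0.55\,\alpha_k^2|d_k|^2\le f(x_k)-\alpha_k\delta_k/3.$$

This closes the induction. It also shows that $\sum\alpha_k\delta_k<\infty$ and that $f(x_k)-f(x^*)$ contracts by a factor $1-1/C$ at each step.

Since $\omega_k=\omega\,d_k^TA_kd_k/(d_k^TB_kd_k)$, there is consequently $q\in[1/2,1)$, depending only on the listed parameters, such that

$$\|A_k-A\|+\|B_k-A\|+|\omega_k-\omega|\le C\eta_k,\qquad\eta_k:=r^\nu q^k.\tag{34}$$

We also have $\|g_{k+1}\|\le C\|g_k\|$. Together with (32), this gives

$$\beta_k\|d_{k-1}\|\le C\|d_k\|,\qquad\|\hat d_{k+1}\|\le C\|d_k\|,\qquad|\hat\beta_{k+1}|\le C.\tag{35}$$

*Step 2: the branches of (3).* By (17), (18), (34), and (35),

$$c_{k+1}=(1-\omega)h_k+\frac{\alpha_k\beta_k}{\alpha_{k-1}}m_k+\xi_k,\qquad|\xi_k|\le C\eta_k\delta_k.$$

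The first term is nonnegative, the second is nonpositive, and at most one of them is nonzero. Taking positive and negative parts, we obtain

$$h_{k+1}\le(1-\omega)h_k+C\eta_k\delta_k,\qquad\Big|m_{k+1}-\frac{\alpha_k\beta_k}{\alpha_{k-1}}m_k\Big|\le C\eta_k\delta_k.\tag{36}$$

*Step 3: the spectra of the runs.* We verify (13) on a run beginning at $k_0$. By (33) and (35),

$$|a_k|,\ b_k\le C,\qquad b_{k+1}|u_{k+1}|\le C|u_k|.$$

By (34), $|w_k|\le C\eta_k|u_k|$.

By (20) and (34), $s_k$ equals $\omega\delta_k/\pi_k$ up to a relative error $C\eta_k$. The sequence $\delta_k/\pi_k$ is nondecreasing by (17). Hence, for small $r$,

$$s_{k-1}\le(1+C\eta_k)s_k.$$

Put $\bar\chi_{k_0}=0$ and $\bar\chi_{k+1}=m_{k+1}/(\alpha_k\pi_k)$. By (20) and (34), $|\chi_{k+1}-\bar\chi_{k+1}|\le C\eta_ks_k$. By (36),

$$|\bar\chi_{k+1}-\bar\chi_k|=\frac1{\alpha_k\pi_k}\Big|m_{k+1}-\frac{\alpha_k\beta_k}{\alpha_{k-1}}m_k\Big|\le C\eta_ks_k.$$

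This includes $k=k_0$, where $\beta_k=0$. Therefore $|\chi_{k+1}-\chi_k|\le C\eta_ks_k$.

Since $\eta_k\le r^\nu q^{k-k_0}$, every run satisfies (13) with the same $K$ and $q$, and with $\eta=Cr^\nu$. Choose $0<\varepsilon<\min\{1,\mu/2\}$ so that

$$\rho(\mu-\varepsilon,L+\varepsilon)^2\le\psi:=\frac{\theta^2+\rho^2}2.$$

For small $r$, Lemma 3(ii), Lemma 8, and (33) give

$$\beta_{j+1}\cdots\beta_k\le\frac{16\kappa}\omega\,\psi^{k-j},\qquad0\le j\le k.\tag{37}$$

*Step 4: the final rate.* We prove $h_k\le\theta^{2k}\gamma_0$ by induction. This holds for $k=0$. If it holds up to $k$, then (17) and (37) give

$$\delta_k=\sum_{j=0}^kh_j\beta_{j+1}\cdots\beta_k\le D\theta^{2k}\gamma_0,\qquad D:=\frac{32\kappa}{\omega(\theta^2-\rho^2)}.$$

By (36),

$$h_{k+1}\le(1-\omega+CDr^\nu)\theta^{2k}\gamma_0\le\theta^{2k+2}\gamma_0$$

for small $r$, because $1-\omega<\theta^2$. Finally, (31) gives $\gamma_k\le2D\theta^{2k}\gamma_0$, which is (30). □

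**Corollary 12.** *Let Assumption 1 hold, and consider the methods of [5] with the numerical safeguards $10^{\pm9}$ on the first trial step omitted. Set $\omega=1$ for MDYHS+1. For MDYHS+, assume $t<1-\sigma$ and set $\omega=t$. For each $\theta$ with $\max\{\rho,\sqrt{1-\omega}\}<\theta<1$, the bound (30) holds whenever $\|x_0-x^*\|\le r$. The radius $r>0$ depends only on $\mu,L,H,\nu,\bar r,\theta$ and the line search parameters.*

*Proof.* Take $\bar\tau=\max\{1,2/\mu\}$. Suppose that the first $k$ steps obey the fixed fraction rule. Then $\tau_k\le\bar\tau$ by (33), and Step 1 of the preceding proof applies. In particular, the denominator of (6) is positive. The trial steps $\bar\alpha_k$ and $t\bar\alpha_k$ have fractions within $Cr^\nu$ of $1$ and $t$, respectively.

For small $r$, condition (7) accepts $\bar\alpha_k$, while (8) rejects $\bar\alpha_k$ and accepts $t\bar\alpha_k$. So the next step also obeys the fixed fraction rule, and Theorem 11 applies. □

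For the parameters of [5] and $\kappa\ge34$, we have $\rho^2>1/2$. Both methods then attain every factor $\theta\in(\rho,1)$ locally.

## 4. Examples and Numerical Behaviors

In this section, we show that the factor in Corollary 10 is sharp and that a step tolerance cannot replace (22). We then compare these results with the tests in [5].

### 4.1. The Worst Case for a Fixed Fraction

Let $G_k$ be the supremum of $\|g_k\|/\|g_0\|$ for the fixed fraction rule, taken over all dimensions, all quadratics with spectrum in $[\mu,L]$, and all $x_0\ne x^*$.

**Theorem 13.** *If $4\kappa/(\kappa+1)^2<\omega\le1$, then*

$$\lim_{k\to\infty}G_k^{1/k}=\max\{\rho,\sqrt{1-\omega}\}.$$

*Proof.* By (26), $G_k^2\le4\kappa(k+1)\max\{\rho^2,1-\omega\}^k$.

We always have $g_k=p(A)g_0$ for a polynomial $p$ of degree at most $k$ with $p(0)=1$. The Chebyshev bound is sharp in the following sense [4, Section 3.1]: for each $k$, there are $A$ with spectrum in $[\mu,L]$ and $g_0\ne0$ such that every such $p$ satisfies

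$$\|p(A)g_0\|\ge\frac{2}{\rho^k+\rho^{-k}}\|g_0\|.$$

Thus $G_k\ge\rho^k$.

For $\omega<1$, take $A=\operatorname{diag}(\mu,L)$ and $g_0=(\sqrt L,\sqrt\mu)^T$. Then

$$c_1=(1-\omega)\gamma_0,\qquad\gamma_1=\Big(1-2\omega+\omega^2\frac{(\kappa+1)^2}{4\kappa}\Big)\gamma_0>c_1.$$

Hence $\beta_1=\beta_1^{\rm HS}$, and $d_0,d_1$ form an $A$-orthogonal basis of $R^2$. Each of the first two steps multiplies one coordinate of the error in this basis by $1-\omega$. So $g_2=(1-\omega)g_0$.

By (29), $c_2=(1-\omega)^2\gamma_0=\gamma_2$, whence $\beta_2=0$. The two steps therefore repeat, and $\|g_k\|^{1/k}\to\sqrt{1-\omega}$. □

### 4.2. Accurate but Varying Steps

**Theorem 14.** *Let $0<\sigma<1$ and $\kappa\ge36/\sigma$. There are a quadratic on $R^3$ with condition number $\kappa$, a starting point, and steps with $1-\sigma<\omega_k\le1$ for which Algorithm 4 satisfies*

$$\|g_k\|\ge\Big(1-\frac{18}{\sigma\kappa}\Big)^{k/2}\|g_0\|\qquad\text{for all }k.\tag{38}$$

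*In particular, $\|g_k\|\le\varepsilon\|g_0\|$ requires $k\ge(\sigma\kappa/18)\ln(1/\varepsilon)$.*

*Proof.* Put $w=\sigma/8$ and $A=\operatorname{diag}(1,w\kappa,\kappa)$. Let the squared components of $g_0$ be $\frac12,\frac12-w,w$. Then $\gamma_0=1$, and $E=g_0^TAg_0$ satisfies

$$(1+w\kappa)/2\le E\le2w\kappa.$$

Take the first step exact. Then $g_1=g_0-Ag_0/E$, $c_1=0$, $\delta_1=\gamma_1$, and $d_1^TAg_0=0$. Moreover,

$$\gamma_1=\frac{\|Ag_0\|^2}{E^2}-1\ge\frac1{4w}-1>\frac1\sigma.\tag{39}$$

Define

$$Q=\Big(1-\frac1{w\kappa}\Big)\Big(1-\frac1\kappa\Big),\qquad\theta=\frac Q{2-Q},\qquad p(z)=-\theta+(1+\theta)\Big(1-\frac z{w\kappa}\Big)\Big(1-\frac z\kappa\Big).$$

Then $p(0)=1$, $p(1)=\theta$, and $p(w\kappa)=p(\kappa)=-\theta$. The vector $v=p(A)g_0$ therefore satisfies

$$v^Tg_0=0,\qquad\|v\|^2=\theta^2,\qquad v^Tg_1=\theta(1-1/E).\tag{40}$$

The vectors in $g_0+\operatorname{span}\{Ag_0,A^2g_0\}$ that are orthogonal to $g_0$ form a line. This line passes through $g_1$ and has direction $Ad_1$. Hence $v=g_1+\alpha_1Ad_1$ for some real $\alpha_1$, which we take as the second step.

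Since $g_1^TAd_1=-d_1^TAd_1$, we have $v^Tg_1=(1-\omega_1)\gamma_1$. By (39) and (40), $0<1-\omega_1<\sigma$. In particular, $\alpha_1>0$.

From $Q\le1-1/(w\kappa)$ we get

$$\theta\le\frac{w\kappa-1}{w\kappa+1}\le1-\frac1E.$$

Thus (40) gives $c_2\ge\gamma_2$, so $\beta_2=0$. Up to the signs of its components, $g_2$ equals $\theta g_0$. The same two steplengths can therefore be repeated indefinitely, giving

$$\|g_{2i}\|=\theta^i,\qquad\|g_{2i+1}\|=\theta^i\sqrt{\gamma_1}.$$

Since $\theta\ge2Q-1\ge1-18/(\sigma\kappa)$, this proves (38). The last assertion follows from $-\ln(1-x)\le2x$ on $[0,1/2]$. □

When $\sigma\le\sigma_2$, these steps satisfy (7) and also the strong Wolfe conditions with parameters $\sigma_1,\sigma_2$.

### 4.3. Comparison with the Published Tests

We report no new computations. Table 1 collects results from [5, Tables 3 and 6] for convex quadratic test problems at tolerance $10^{-9}$. DYHS+ denotes the method (2)–(3) with a weak Wolfe line search.

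Table 1: Iterations and, after the slash, line search trials, as reported in [5].

| Problem | $n$ | MDYHS+ | MDYHS+1 | DYHS+ |
|---|---|---|---|---|
| DIXON3DQ | 1000 | 2072/4144 | 1000/1000 | 20160 |
| TESTQUAD | 3000 | 3135/6270 | 1682/1682 | 10438 |
| TESTQUAD | 5000 | 3693/7386 | 2057/2057 | 13050 |
| TRIDIA | 10000 | 1356/2712 | 1287/1287 | 6796 |

MDYHS+ makes exactly two trials per iteration, as half steps require. It needs between 1.05 and 2.1 times as many iterations as MDYHS+1, which takes exact steps. The Wolfe search needs about 5 to 20 times as many. This pattern is consistent with Corollary 10 and Theorem 14, although these worst-case results do not predict the count on an individual problem.

## 5. Conclusions

On strictly convex quadratics, shortening every step of the hybrid Dai–Yuan method by the same factor $\omega$ only adds a term of order $\omega^{-1}\log(\kappa/\varepsilon)$ to the classical iteration bound. The Chebyshev factor is unchanged when $1-\omega\le\rho^2$. The reason is that the products $g_k^Tg_{k-1}$ remain nonnegative and never increase, which keeps the associated Jacobi matrices within the spectral bounds of the Hessian. A small tolerance on varying steps gives no such guarantee.

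Under Assumption 1, the same mechanism gives accelerated local convergence of the two gradient-only methods of [5]. These nonquadratic results require the iteration to start near the minimizer with $d_0=-g_0$. They make no assertion about distant starting points or about rounding errors.
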